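\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem,parskip}
\usepackage[a4paper,margin=2.5cm]{geometry}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cY}{\mathcal{Y}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\Id}{Id}

\title[Surface tension from anticipation]{Surface tension from anticipation: Mean Field Games, the Best Reply Strategy and Hele-Shaw flow}
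\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{AMS subject classification}
35Q89, 49N80, 35R35, 35B25, 76D27

\section*{Key words}
Mean field games, best reply strategy, non-monotone coupling, sharp interface limit, Hele-Shaw flow

\section{Abstract}
We study discounted mean field games (MFGs) on the torus with a quadratic control cost and a non-monotone local cost under which agents prefer a positive density to isolation. At small noise and without a potential, the associated best reply strategy (BRS) has stationary crowds of arbitrary shape. We prove that crowds in the MFG have a surface tension. Let the noise $\sigma$ tend to zero, with a discount rate $\rho\gg\sigma^{4/3}$ such that $\sigma^2\log\rho$ stays below a small constant. For well-prepared data, on the time scale $\sqrt\rho/\sigma^2$, every bounded classical equilibrium converges at an algebraic rate to the one-phase Hele-Shaw flow with surface tension, as long as this flow is smooth and has no cavities. Neither uniqueness nor minimality of equilibria is assumed, and the game need not be potential. An example shows that the condition $\rho\gg\sigma^{4/3}$ cannot be weakened.

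\section{Introduction}

Mean field games, introduced by Lasry and Lions \cite{LL} and by Huang, Malham\'e and Caines \cite{HMC}, model crowds whose members plan ahead. In the best reply strategy of Degond, Liu and Ringhofer \cite{DLR}, agents descend the gradient of their present cost. The BRS arises from an MFG when the planning horizon shrinks \cite{Ba,DHL} or the discount rate grows \cite{BLL}. Bardi and Cardaliaguet \cite{BC} proved such a limit, with vanishing noise, for regularising non-local costs. Uniqueness at large discount is studied in \cite{CC}. For minimisers of a potential game, the limit is an instance of the weighted energy-dissipation principle \cite{MP,RSSS}.

Barker, Degond and Wolfram \cite{BDW} asked when one model can stand in for the other. They compared stationary states for local costs that increase with the density. Their examples suggest that the models agree at small noise, and that only the MFG responds to the geometry of the region a crowd occupies. They excluded costs that make agents attract each other. For such costs the BRS can be backward parabolic, and MFGs can have several equilibria \cite{BF}.

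In this paper we treat costs that are attractive at low density and repulsive near a preferred density. Here the geometric effect decides the dynamics. We consider a crowd that starts as a finite union of smooth drops without cavities, with nearly optimal transition layers. At small noise, and in the range of discount rates given in the abstract, we show that \emph{all} bounded classical equilibria follow the Hele-Shaw flow with surface tension while that flow is smooth (Theorem~\ref{thm:main}). The discount rate may be fixed or may tend to infinity. The cost contains no perimeter or gradient term: the surface tension is produced by noise and anticipation together. It is absent from the BRS (Proposition~\ref{prop:brs}).

Earlier results for non-monotone local costs include turnpike theorems when the noise dominates the attraction \cite{CP}, and concentration of stationary ground states at points as the noise vanishes \cite{CeC}. The closest result in game theory is the sharp interface limit of an Ising game by Feldman, Kim and Palmer \cite{FKP}. There the agents change spin rather than position, the interaction is non-local, and $\Gamma$-convergence describes the equilibria that minimise the potential. We know of no earlier derivation of a curvature-driven flow from the Lasry--Lions system.

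For forward equations the subject is older. The Cahn--Hilliard equation with constant mobility converges to a two-phase Hele-Shaw problem \cite{ABC}; see \cite{X} for recent quantitative results. The one-phase flow was derived formally from a degenerate Cahn--Hilliard equation in \cite{Gl}. The rigorous derivations from that equation \cite{KL} and from Keller--Segel systems \cite{JM,Me} are global in time, but assume that the energies converge at positive times. We assume this only at time zero, at the price of requiring a smooth limit. In addition, our system is forward-backward, so it cannot be treated as an initial value problem.

Several tools in the proof are borrowed. The Hopf--Cole and Madelung forms of quadratic MFGs appear in \cite{Gu,BGU}. The relative interface energy is that of Fischer, Laux and Simon \cite{FLS}, see also \cite{FH}, and the kinetic energy is modulated as in high-friction limits \cite{LT}. Lemma~\ref{lm:second} is a relative version of the entropy estimate for quantum drift-diffusion \cite{GST}, combined with the computation behind displacement convexity \cite{Mc}. Proposition~\ref{prop:bulk} is close in spirit to \cite{FJ}. Two further difficulties have to be overcome. The flow stretches the transition layer, which creates an error that is linear in the deviation from the optimal profile; we remove it with a test field built from the solution. Also, the kinetic energy enters with a negative sign, so the final estimate has to be closed backwards in time.

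The rest of this section introduces the models. Section~\ref{sec:main} contains the main theorem, its proof and a consequence for large times. Section~\ref{sec:quad} treats an explicit example, which shows that the lower bound on the discount rate is sharp. Section~\ref{sec:concl} lists what remains open.

\subsection{The discounted MFG and its BRS}

An agent on a flat torus $\T$ controls $dX_s=\alpha_s\,ds+\sigma\,dB_s$ and minimises
\[ \mathbb E\int_0^\infty e^{-\rho s}\Big(\tfrac12|\alpha_s|^2+\rho\,h(X_s,m_s)\Big)\,ds . \]
With $\nu=\sigma^2/2$, the MFG system is
\begin{equation}\label{eq:mfg}
-\partial_su-\nu\Delta u+\tfrac12|\nabla u|^2+\rho u=\rho\,h(x,m),\qquad \partial_sm=\nu\Delta m+\dv(m\nabla u),\qquad m(0)=m_0 .
\end{equation}
Formally $u=h$ at $\rho=\infty$, which gives the BRS $\partial_sm=\nu\Delta m+\dv(m\nabla h)$. We set
\[ \delta=\sigma^2\rho^{-1/2},\qquad \tau=\sigma^2\rho^{-3/2}, \]
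and consider the costs
\[ h(x,m)=f(m(x))+\delta V[m](x),\qquad V[m](x)=V_0(x)+\int_\T K(x,y)m(y)\,dy . \]
The factor $\delta$ makes $V$ comparable to the surface tension. The kernel $K$ need not be symmetric, so the game need not be potential. The main effect is already present when $V=0$.

\subsection{From the game to a free boundary problem}

By \eqref{eq:mfg}, the function $U=u+\nu\log m$ satisfies
\[ \partial_sU=\tfrac12|\nabla U|^2+2\nu^2\frac{\Delta\sqrt m}{\sqrt m}+\rho\,(U-h-\nu\log m). \]
From now on we use the slow time $t=\delta s$, the velocity $v=-\delta^{-1}\nabla U$ and $D_t=\partial_t+v\cdot\nabla$. Taking the gradient of the last equation and dividing by $\rho\delta$ gives
\begin{equation}\label{eq:fluid}
\partial_tm+\dv(mv)=0,\qquad v-\tau D_tv=-\nabla(\mu+V[m]),\qquad \mu=\frac{f(m)+\nu\log m}{\delta}-\frac\delta2\frac{\Delta\sqrt m}{\sqrt m}.
\end{equation}
This describes a capillary fluid with friction and \emph{negative} inertia. The length $\delta$ is the width of an interface, and $\tau$ is the planning horizon in slow time. No initial value is prescribed for $v$.

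Let $\Omega(t)$ be a moving set with indicator $\chi$, boundary $\Gamma(t)$, outer normal $n$ and mean curvature $\kappa=\dv n$. The sharp interface counterpart of \eqref{eq:fluid} is
\begin{subequations}\label{eq:hs}
\begin{gather}
\dv\bar v=0\ \text{ in }\Omega(t),\qquad p=\gamma\kappa\ \text{ on }\Gamma(t),\qquad \Gamma(t)\text{ has normal velocity }\bar v\cdot n, \label{eq:hs1}\\
\bar v-\tau(\partial_t\bar v+\bar v\cdot\nabla\bar v)+\nabla(p+V[\chi])=0\ \text{ in }\Omega(t), \label{eq:hs2}
\end{gather}
\end{subequations}
with $\gamma$ given in \eqref{eq:gamma} below. With $\tau$ replaced by $0$, this is the one-phase \emph{Hele-Shaw flow} with surface tension.

\section{Stationary States and Convergence of Equilibria}\label{sec:main}

Let $F(m)=\int_0^mf$, and let $\beta_0(m)=F(m)/m$ be the average cost, with $\beta_0(0)=f(0)$. We assume throughout:
\begin{enumerate}[label=(A$_\arabic*$)]
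\item $\T=\R^d/L\mathbb Z^d$ with $d\ge2$ and $L>1$, and $V_0$, $K$ are smooth.
\item $f\in C^\infty([0,\infty))$, and $mf'(m)$ is bounded below.
\item\label{a:well} $\beta_0(1)=0$, $\beta_0''(1)>0$, $\beta_0(m)>0$ for $m\ne1$, and $\liminf_{m\to\infty}\beta_0(m)>0$.
\item\label{a:par} $\nu\le c_0$, $\delta\le1$ and $\nu\log(1/\delta)\le c_0$, where $c_0=c_0(f)>0$ is fixed in Lemma~\ref{lm:pot}.
\end{enumerate}
The surface tension is
\begin{equation}\label{eq:gamma}
\gamma=\int_0^1\sqrt{\beta_0(m)/2}\;dm .
\end{equation}
Integrals without a domain are over $\T$. We write $(\nabla X)_{ij}=\partial_jX_i$ and
\[ \|\omega\|_*=\sup\Big\{\int\omega\zeta:\ |\zeta|\le1,\ |\nabla\zeta|\le1\Big\}. \]

\subsection*{Discussion of assumptions}
Adding a constant to $f$ does not change the game. So \ref{a:well} says that the average cost has a strict, non-degenerate global minimum at a positive density, normalised to $1$. A bounded example is $f(m)=1-4m/(1+m^2)^2$, for which $\beta_0=(1-m)^2/(1+m^2)$. Assumption \ref{a:par} holds if $\sigma$ is small, $\tau\le1$ and $\sigma^2\log\rho\le c_0$. It makes the population outside the drops negligible. Finally, $\tau\to0$ is the same as $\rho\gg\sigma^{4/3}$.

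\subsection{Best Reply Strategy}

For $V=0$ the BRS reads $\partial_sm=\Delta(mf(m)-F(m)+\nu m)$. It does not select a shape.

\begin{proposition}\label{prop:brs}
Let $V=0$. For small $\nu$ there are $0<m_-<m_+$, with $m_-\to0$ and $m_+\to1$ as $\nu\to0$, such that the following holds. For every measurable $\Omega$ of volume $(1-m_-|\T|)/(m_+-m_-)$, the probability density $m=m_-+(m_+-m_-)1_\Omega$ is a stationary distributional solution of the BRS. It also solves the implicit equation $m=\mathrm{const}\cdot e^{-f(m)/\nu}$ of \cite{BDW}.
\end{proposition}

\begin{proof}
This is the common tangent construction. Put $\Phi=F+\nu m\log m$. For $l$ in a small fixed interval around $0$, let $A_-(l)$ and $A_+(l)$ be the minima of $\Phi(m)-lm$ over $[0,\frac12]$ and $[\frac12,\infty)$. Both are continuous. As $\nu\to0$, $A_-$ tends uniformly to $0$, and $A_+$ tends uniformly to a strictly decreasing function that vanishes at $0$. Hence $A_-(l)=A_+(l)$ for some $l=o(1)$. The corresponding minimisers $m_\pm$ tend to $0$ and $1$, and $m_->0$ because $\Phi'(0+)=-\infty$. So $\Phi'=f+\nu\log m+\nu$ takes the same value at $m_-$ and $m_+$, and so does $m\Phi'-\Phi=mf-F+\nu m$.
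\end{proof}

\subsection{Mean Field Games}

\begin{definition}
Let $m_0$ be a smooth positive probability density. An \emph{equilibrium} is a classical solution of \eqref{eq:mfg} on $\T\times[0,\infty)$ with $u$ and $m$ bounded. The bounds may depend on all parameters.
\end{definition}

\begin{lemma}\label{lm:reg}
Every equilibrium is smooth, and $\nabla u$, $\nabla m$ and $1/m$ are bounded. If $f$ is bounded, an equilibrium exists.
\end{lemma}

\begin{proof}
We use standard linear parabolic theory \cite{Li}. The function $e^{-u/2\nu}$ solves a backward heat equation with the bounded potential $\rho(u-h)/2\nu$. By $W^{2,1}_p$ estimates, $\nabla u$ is bounded and H\"older continuous, uniformly in time. The Fokker--Planck equation then gives a uniform $C^1$ bound on $m$. Harnack's inequality and conservation of mass give a positive lower bound. Smoothness follows by bootstrapping.

If $f$ is bounded, consider a finite horizon with zero terminal value for $u$. Map a continuous flow of densities to the solution $u$ of the first equation, and then to the solution $m$ of the second. Since $|u|\le\sup|h|$, the above estimates depend neither on the input nor on the horizon. Schauder's theorem gives a fixed point, and a subsequence converges as the horizon tends to infinity.
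\end{proof}

To measure how well the data are prepared we define
\[ \beta(m)=\beta_0(m)+\nu\log(m+\delta^4)-\beta_*,\qquad E(m)=\int\frac{m\beta(m)}\delta+\frac\delta2|\nabla\sqrt m|^2 , \]
where the constant $\beta_*$ is chosen so that $\inf\beta=0$.

\begin{lemma}\label{lm:pot}
If $c_0$ is small, then $\beta$ has a unique zero $b$, and $|b-1|\le C\nu$. Put
\[ g=\sqrt{2\beta}\,1_{\{m<b\}},\qquad G=mg',\qquad P=m^2\beta',\qquad \Psi(m)=\frac12\int_0^mg,\qquad\psi=\frac{\Psi}{\Psi(b)} . \]
With $c,C>0$ depending only on $f$:
\begin{enumerate}[label=(\roman*)]
\item On $[0,b)$ we have $c(b-m)\le g\le C(b-m)$, $|G|+|P'|\le C$ and $P=mgG$. On $[b,\infty)$ we have $P'\ge-C$.
\item $|\Psi(b)-\gamma|\le C\sqrt\nu$, and $|m-\psi|+|\Psi-\gamma\psi|+\psi(1-\psi)\le C(\sqrt\nu+\sqrt{m\beta}+m\beta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a small interval around $1$ on which $\beta_0''\ge c$. On it, $\nu\log(m+\delta^4)$ is $O(\nu)$ in $C^2$. Outside it, $\beta_0\ge c$ and $\nu\log(m+\delta^4)\ge-4c_0$. Hence $b$ is unique, $|b-1|+|\beta_*|\le C\nu$, and $\beta\ge c\min(1,(m-b)^2)$. On $[0,b]$ we also have $\beta\le C(b-m)^2$ and $|m\beta'|\le C(b-m)$. A computation gives $P'-mf'\in[0,\nu]$. This proves (i).

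The first bound in (ii) follows from $|\beta-\beta_0|\le C\nu(1+|\log m|)$. For $m\le b$ we have $\psi\le Cm$ and $1-\psi\le C(b-m)$. So $|m-b\psi|+\psi(1-\psi)\le C\min(m,b-m)\le C\sqrt{m\beta}$. For $m>b$ we have $\psi=1$ and $m-b\le C(\sqrt{m\beta}+m\beta)$.
\end{proof}

\begin{definition}
A \emph{reference flow} on $[0,T']$ is a smooth family of smooth open sets $\Omega(t)\subset\T$ of unit volume with connected complement, together with fields $\bar v$ and $p$ that are smooth up to the boundary and satisfy \eqref{eq:hs1}. Its \emph{residual} $r$ is the left-hand side of \eqref{eq:hs2}. The \emph{initial error} of $m_0$ is
\[ \eps_0=\|m_0-\chi(0)\|_{L^1}+\big(E(m_0)-\gamma\Per\Omega(0)\big)_+ . \]
A family of data is \emph{well prepared} if $\eps_0\to0$.
\end{definition}

For local existence of classical Hele-Shaw flows with $V=0$, see \cite{ES,Pr}. Well-prepared data exist for every smooth $\Omega(0)$, by the usual construction \cite{Mo}. Let $\varrho'=-2\varrho g(\varrho)$ with $\varrho(0)=b/2$. By Lemma~\ref{lm:pot}, $\varrho$ tends to $b$ and $0$ at uniform exponential rates, and $\int_\R\varrho g(\varrho)^2=\Psi(b)$. Let $\tilde z$ be a smooth $1$-Lipschitz truncation of the signed distance to $\Gamma(0)$, negative in $\Omega(0)$. Then $m_0=\varrho((\tilde z-l)/\delta)$ has unit mass for some $l=O(\delta+\nu)$, and its energy density is at most $m_0g(m_0)^2/\delta$. The coarea formula gives $\eps_0\le C(\delta+\sqrt\nu)$.

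\begin{theorem}\label{thm:main}
Assume \textup{(A$_1$)--(A$_4$)}. Take a reference flow on $[0,T']$ and $T<T'$. There are $C,\alpha,\eta_0>0$, independent of $\sigma$, $\rho$ and $m_0$, with the following property. If
\[ \eta:=\nu+\delta+e^{-1/\tau}+\eps_0+\sup_{t\le T'}\|r\|_{L^\infty(\Omega(t))}\le\eta_0 , \]
then every equilibrium starting from $m_0$ satisfies
\begin{equation}\label{eq:main}
\sup_{t\le T}\|m-\chi\|_*+\int_0^T\Big(\|m-\chi\|_{L^1}+|E(m)-\gamma\Per\Omega(t)|+\int_{\Omega(t)}m|v-\bar v|^2\Big)\,dt\le C\eta^\alpha .
\end{equation}
In particular, if the reference flow is a Hele-Shaw flow and $\sigma^2+\sigma^2\rho^{-3/2}+\eps_0$ is small, then the left-hand side is at most $C(\sigma^2+\sigma^2\rho^{-3/2}+\eps_0)^\alpha$.
\end{theorem}

The constants depend on the reference flow only through the width $z_0$ and bounds on finitely many derivatives of the fields $z$, $B$ and $q$ constructed below.

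\begin{proof}[Proof (outline)]
The last assertion follows from the first. Indeed $r=O(\tau)$ for a Hele-Shaw flow, $e^{-1/\tau}\le\tau$, and $\delta^3=4\nu^2\tau$ implies $\delta\le\nu+\tau$. The proof of \eqref{eq:main} has five steps.
\begin{enumerate}
\item Bound the total kinetic energy of any equilibrium (Lemma~\ref{lm:apriori}).
\item Show that a relative energy and the norm $\|\cdot\|_*$ control the misplaced mass (Proposition~\ref{prop:bulk}).
\item Differentiate a modulated energy. All errors are controlled except one term $J$ (Proposition~\ref{prop:Y}).
\item Write $J$ as a time derivative plus controlled terms (Lemma~\ref{lm:second} and Proposition~\ref{prop:J}).
\item Apply Gronwall's lemma, first forwards and then backwards in time.\qedhere
\end{enumerate}
\end{proof}

Up to a constant, $\mu$ is the first variation of
\[ E_*(m)=E(m)-\frac\nu\delta\int m\log(1+\delta^4/m),\qquad\text{and}\qquad 0\le E-E_*\le C\delta^3 . \]
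Let $e_*\ge-C$ be the infimum of $E_*(m)+\int mV_0$ over smooth positive probability densities, and let $k_0=\sup|\nabla_xK|$.

\begin{lemma}\label{lm:apriori}
For an equilibrium put $I=\int m|v|^2$ and $\cA=E_*(m)+\int mV_0-\frac\tau2I$. Then $\cA'\le-\frac12I+\frac12k_0^2$, and
\[ \int_{t_1}^{t_2}I\,dt\le2(\cA(t_1)-e_*)+k_0^2(t_2-t_1+\tau)\qquad\text{for }0\le t_1\le t_2 . \]
\end{lemma}

\begin{proof}
By \eqref{eq:fluid}, $\cA'=-I-\int mv\cdot\nabla(V[m]-V_0)$, which gives the first claim. Since $\cA-e_*\ge-\frac\tau2I$, the function $y=\cA-e_*+\frac\tau2k_0^2$ satisfies $y'\le y/\tau$. If $y$ were negative at some time, it would tend to $-\infty$. This is impossible, because $I$ is bounded by Lemma~\ref{lm:reg}. So $y\ge0$, and we integrate the first claim.
\end{proof}

Next we extend the reference flow to $\T$. Let $z(x,t)$ be the signed distance to $\Gamma(t)$, negative inside. Fix $z_0\le\frac14$ such that the normal coordinates $x=y+zn(y)$, $y\in\Gamma(t)$, are smooth for $|z|<3z_0$. Let $\vartheta$ be smooth, even and supported in $(-2z_0,2z_0)$, with $\vartheta(0)=1$ and $0\le\vartheta(z)\le1-z^2$ there. Put $\xi=\vartheta(z)\nabla z$, so that $1-|\xi|\ge cz^2$ on $\T$. Let $q$ be a smooth extension of $p$.

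\begin{lemma}\label{lm:geo}
The field $\bar v$ has a smooth divergence-free extension $B$ to $\T\times[0,T']$. Put
\[ \lambda=\xi\cdot\nabla B\,\xi,\qquad A=\lambda\xi-(\nabla B+\nabla B^{T})\xi,\qquad Q=\partial_tq+B\cdot\nabla q . \]
Then $\frac{d}{dt}\Per\Omega=\int\chi\dv A$, and $|q-\gamma\dv\xi|+|Q-\gamma\dv A|\le C|z|$.
\end{lemma}

\begin{proof}
Let $B_0$ be any smooth extension. Its divergence vanishes on $\Omega(t)$ and has zero integral. Pull this divergence back, as a density, by the flow of $B_0$ to the fixed connected domain $\T\setminus\overline{\Omega(0)}$. On such a domain the divergence has a linear right inverse, bounded from the mean-zero functions of $H^k_0$ to $H_0^{k+1}$ for every $k$ (Bogovskii's operator \cite[Section III.3]{Ga}). Apply it, push the result forward by the Piola transform, and subtract it from $B_0$. This gives $B$.

As $\dv B=0$, we have $\frac d{dt}\Per\Omega=-\int_\Gamma\lambda=\int_\Gamma A\cdot n$. It remains to show that the two smooth functions in the statement vanish on $\Gamma$. There $\xi$ agrees with $N=\nabla z$ to first order, so $\gamma\dv\xi=\gamma\Delta z=q$. Since $B$ transports $\Gamma$, also $Q=\gamma(\partial_t+B\cdot\nabla)\Delta z$ on $\Gamma$.

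The function $\omega=\partial_tz+B\cdot\nabla z$ vanishes on $\Gamma$, and $N\cdot\nabla\omega=N\cdot\nabla B\,N$ near $\Gamma$. Therefore, on $\Gamma$,
\[ \Delta\omega=(N\cdot\nabla)^2\omega+\kappa\,N\cdot\nabla\omega=\dv(\lambda\xi). \]
Direct differentiation, using $\dv B=0$, gives
\[ \Delta\omega=(\partial_t+B\cdot\nabla)\Delta z+\dv\big((\nabla B+\nabla B^T)N\big). \]
Comparing the two expressions yields $Q=\gamma\dv A$ on $\Gamma$.
\end{proof}

Fix an equilibrium. Put $\eps=\eta^{c_1}$, where $c_1\in(0,\frac12]$ is chosen at the end of the proof. Until then no constant depends on $c_1$. We have
\begin{equation}\label{eq:eps}
\nu,\ \delta,\ \eps_0,\ \|r\|_{L^\infty(\Omega(t))}\le\eps^2,\qquad\tau\log(1/\eps)\le c_1 ,
\end{equation}
and $\eps$, $\tau$ are as small as we wish if $\eta_0$ is small. Below, $g$, $G$, $\Psi$ and $\psi$ are evaluated at $m(x,t)$. Define
\[ w=v-B,\qquad R=\frac\delta2\nabla\log m+g\xi,\qquad\text{so that}\qquad \nabla m=\frac{2m}\delta(R-g\xi),\quad\nabla\Psi=\frac{mg}\delta(R-g\xi). \]
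The field $R$ measures the deviation from the optimal profile. It is Lipschitz, and identities involving its derivatives hold almost everywhere. The relative energy is
\begin{equation}\label{eq:rel}
\cE=E(m)+\int\xi\cdot\nabla\Psi=\frac1\delta\int m\Big(\tfrac12|R|^2+\tfrac12(1-|\xi|^2)g^2+\beta1_{\{m>b\}}\Big).
\end{equation}
We also use
\[ \cB=\int|\psi-\chi|\,|z|,\qquad\cD=\int m|w|^2,\qquad\cN(t)=\eps+\int_0^t\cD^{1/2}. \]
Since $\Psi$ is bounded, $|E(m)-\cE|\le C$. Together with \eqref{eq:rel} and Lemma~\ref{lm:pot}, this gives
\begin{gather}
\int m(|R|^2+g^2)\le C\delta(1+\cE),\qquad \frac1\delta\int(1-|\xi|^2)\,mg\,(|R|+g)\le C\cE,\label{eq:el1}\\
\int|m-\psi|+|\Psi-\gamma\psi|+\psi(1-\psi)\le C\eps(1+\cE).\label{eq:el2}
\end{gather}
The density of $E$ dominates $|\nabla\Psi|$, so
\begin{equation}\label{eq:el3}
e_\psi:=|\nabla\psi|+\xi\cdot\nabla\psi\ge0\qquad\text{satisfies}\qquad\int e_\psi\le C\cE .
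\end{equation}
If $\zeta$ is transported by $B$, then $\frac d{dt}\int(m-\chi)\zeta=\int mw\cdot\nabla\zeta$. Hence
\begin{equation}\label{eq:weak}
\|m-\chi\|_*\le C\cN .
\end{equation}

\begin{lemma}\label{lm:interp}
Let $\zeta$ be Lipschitz on $\T$, with $|\zeta|\le1$ and $|\nabla\zeta|\le\sqrt\pi+\pi$ for an integrable function $\pi\ge0$. Then $\int\zeta^2\le Cl\int\pi+C_l\|\zeta\|_*^2$ for every $l\in(0,1)$.
\end{lemma}

\begin{proof}
Integrate $\nabla\zeta$ along segments and use $\min(2,a_1+a_2)^2\le2a_1^2+4a_2$. This gives $\int|\zeta(\cdot+e)-\zeta|^2\le Cl\int\pi$ for $|e|\le l$. So the squared $L^2$ distance from $\zeta$ to its mollification at scale $l$ is at most $Cl\int\pi$. The mollification is bounded by $C_l\|\zeta\|_*$.
\end{proof}

\begin{proposition}\label{prop:bulk}
For every $\Lambda\ge1$ we have $\Lambda\cB\le\cE+C_\Lambda\big(\cN^2+\eps(1+\cE)\big)$.
\end{proposition}

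\begin{proof}
In normal coordinates put $j(y)=\int_{-2z_0}^{2z_0}e_\psi\,dz$. Then $\int_\Gamma j\le C\cE$ by \eqref{eq:el3}. From $e_\psi=|\nabla\psi|+\vartheta\,\partial_z\psi$ we get
\[ (\partial_z\psi)_+\le e_\psi,\qquad|\nabla\psi|\le e_\psi+(\partial_z\psi)_-,\qquad|\nabla_{\rm tan}\psi|^2\le2e_\psi|\nabla\psi| . \]
As $0\le\psi\le1$, the first two inequalities give $\int|\nabla\psi|\,dz\le1+2j$ on each normal segment. The third then gives $\int|\nabla_{\rm tan}\psi|\,dz\le2(\sqrt j+j)$.

Fix $z_1\le z_0$ and a smooth even cut-off $\omega$ with values in $[0,1]$, equal to $1$ on $[-z_1,z_1]$ and supported in $(-2z_1,2z_1)$. The height function $H(y)=\int(\psi-\chi)\,\omega\,dz$ satisfies $|H|\le1$ and $|\nabla_\Gamma H|\le C(\sqrt j+j)$.

\emph{Near the interface.} Let $\tilde\omega(z)=\int_0^z\omega$. Splitting the double integral below according to the signs of $z$ and $z'$ shows that, on each segment,
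\[ \int|\psi-\chi|\,|\tilde\omega|\,\omega\,dz=\tfrac12H^2+\iint_{z<z'}(1-\psi(z))\,\psi(z')\,\omega(z)\omega(z')\,dz\,dz' . \]
Here $\psi(z')\le\psi(z)+j$. Therefore
\begin{equation}\label{eq:near}
\int_{\{|z|<z_1\}}|\psi-\chi|\,|z|\le C\int_\Gamma H^2+Cz_1^2\,\cE+C\int\psi(1-\psi),
\end{equation}
with $C$ independent of $z_1$. Apply Lemma~\ref{lm:interp} to $\zeta=\vartheta(z)H(y)$, with $\pi=C(H^2+j)1_{\{|z|<2z_0\}}$. By Fubini's theorem, testing $\zeta$ with a Lipschitz function amounts to testing $\psi-\chi$ with another one, so $\|\zeta\|_*\le C_{z_1}\|\psi-\chi\|_*$. For small $l$ we can absorb the term $Cl\int_\Gamma H^2$, and we obtain
\begin{equation}\label{eq:height}
\int_\Gamma H^2\le Cl\,\cE+C_{l,z_1}\|\psi-\chi\|_*^2 .
\end{equation}

\emph{Away from the interface.} On $\{|z|\ge z_1/2\}$ we have $|\nabla\psi|\le C_{z_1}e_\psi$. Apply Lemma~\ref{lm:interp} to $\zeta=(1-\omega(2z))(\psi-\chi)$, with $\pi=C_{z_1}(e_\psi+|\psi-\chi||z|)$. Since $|\psi-\chi|=(\psi-\chi)^2+\psi(1-\psi)$, we find
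\begin{equation}\label{eq:far}
\int_{\{|z|\ge z_1\}}|\psi-\chi|\le C_{z_1}l\,(\cE+\cB)+C_{l,z_1}\|\psi-\chi\|_*^2+\int\psi(1-\psi).
\end{equation}
Combine \eqref{eq:near}--\eqref{eq:far}, choosing first $z_1$ and then $l$ small in terms of $\Lambda$. The claim follows from $\|\psi-\chi\|_*^2\le2\|m-\chi\|_*^2+C\|m-\psi\|_{L^1}$, \eqref{eq:el2} and \eqref{eq:weak}.
\end{proof}

We now turn to the dynamics. The identity $m\nabla(\Delta\sqrt m/\sqrt m)=\frac12\dv(m\nabla^2\log m)$, where $\nabla^2$ is the Hessian, gives
\[ m\nabla\mu=\dv\Sigma,\qquad\Sigma=\frac{P+P_*}\delta\Id-\frac\delta4m\nabla^2\log m,\qquad P_*=\frac{\nu\delta^4m}{m+\delta^4}\le C\delta^2\sqrt m . \]
Put $v_*=v+\nabla V[m]-\tau D_tB$, so that $|v_*|\le C(1+|w|)$. Then \eqref{eq:fluid} reads $\nabla\mu=\tau D_tw-v_*$. Consequently, for every Lipschitz field $X(x,t)$,
\begin{equation}\label{eq:test}
\int\Sigma:\nabla X=\int mv_*\cdot X-\frac d{dt}\Big(\tau\int mw\cdot X\Big)+\tau\int mw\cdot D_tX .
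\end{equation}
Define the modulated energy and the stretching term by
\[ Y=E_*(m)-\gamma\Per\Omega-\int(m-\chi)q-\frac\tau2\cD,\qquad J=\frac1\delta\int\lambda\,mg\,\xi\cdot R . \]

\begin{proposition}\label{prop:Y}
We have
\begin{gather}
\big|Y+\tfrac\tau2\cD-\cE\big|\le C\cB+C\eps(1+\cE),\label{eq:Y1}\\
Y'\le-\tfrac12\cD+J+C(\cE+\cB+\cN^2+\eps).\label{eq:Y2}
\end{gather}
\end{proposition}

\begin{proof}
Since $\Per\Omega=\int\chi\dv\xi$,
\begin{equation}\label{eq:EP}
E(m)-\gamma\Per\Omega=\cE+\int(\Psi-\gamma\chi)\dv\xi .
\end{equation}
By \eqref{eq:el2}, $Y+\frac\tau2\cD-\cE$ equals $\int(\psi-\chi)(\gamma\dv\xi-q)$ up to $C\eps(1+\cE)$. Lemma~\ref{lm:geo} gives \eqref{eq:Y1}.

Next, $\frac d{dt}E_*=\int m(w+B)\cdot\nabla\mu$ and $\frac12\cD'=\int mw\cdot D_tw$. Hence
\begin{equation}\label{eq:Yprime}
Y'=-\int mw\cdot(v_*+\nabla q)-\int\Sigma:\nabla B-\gamma\int\chi\dv A-\int(m-\chi)Q .
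\end{equation}
Extend $r$ to $\T$ by replacing $(\bar v,p)$ with $(B,q)$. Then
\[ v_*+\nabla q=w-\tau\,w\cdot\nabla B+\nabla(V[m]-V[\chi])+r . \]
We have $|r|\le\eps^2+Cz_+$, so $\int m|r|^2\le C\cB+C\eps(1+\cE)$. Also $|\nabla(V[m]-V[\chi])|\le C\cN$. As $\tau$ is small, the first term of \eqref{eq:Yprime} is at most $-\frac12\cD+C(\cE+\cB+\cN^2+\eps)$.

For the second term, integrate by parts using $\dv B=0$:
\[ \int\Sigma:\nabla B=\int\frac m\delta(R-g\xi)\otimes(R-g\xi):\nabla B . \]
We have the algebraic identities
\begin{align}
\frac m\delta(R-g\xi)\otimes(R-g\xi)&=\frac m\delta R\otimes R-\xi\otimes\nabla\Psi-\nabla\Psi\otimes\xi-\frac{mg^2}\delta\xi\otimes\xi,\notag\\
\frac{mg^2}\delta&=-\xi\cdot\nabla\Psi+\frac{mg}\delta\xi\cdot R+\frac{mg^2}\delta(1-|\xi|^2).\label{eq:equi}
\end{align}
They give $\int\Sigma:\nabla B=\int A\cdot\nabla\Psi-J+O(\cE)$. So the last three terms of \eqref{eq:Yprime} equal
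\[ J+O(\cE)+\int(\Psi-\gamma\chi)\dv A-\int(m-\chi)Q . \]
Up to $C\eps(1+\cE)$, the two integrals add up to $\int(\psi-\chi)(\gamma\dv A-Q)$. This is $O(\cB)$ by Lemma~\ref{lm:geo}.
\end{proof}

The Cauchy--Schwarz inequality only bounds $J$ by a multiple of $\cE^{1/2}$ for small $\cE$, which is not enough. To do better we need the second order quantities
\[ \cH=\delta\int m|\nabla R|^2,\qquad\cK=\tau\delta^2\int m|\nabla v|^2 . \]
Since $\delta\nabla g=2G(R-g\xi)$, the stress is affine in $R$ and $\nabla R$:
\begin{equation}\label{eq:stress}
\delta\Sigma=mgG(\Id-\xi\otimes\xi)+(P1_{\{m>b\}}+P_*)\Id-\frac\delta2m\nabla R+mG\,\xi\otimes R+\frac\delta2mg\nabla\xi .
\end{equation}

\begin{lemma}\label{lm:second}
With $M_1=\tau\delta\int mw\cdot R$, we have $\cH+\cK\le4M_1'+C\big(\cE+\eps+(\tau+\eps)\cD\big)$.
\end{lemma}

\begin{proof}
We use \eqref{eq:test} with $X=\delta R$, and first estimate $-\int\delta\Sigma:\nabla R$ term by term in \eqref{eq:stress}.

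The term containing $\nabla R$ contributes $\frac12\cH$. The last two terms and $P_*$ contribute at most $C(\cE+\delta)^{1/2}\cH^{1/2}$ in absolute value. Since $P(b)=0$ and $g=0$ for $m>b$,
\[ -\int P1_{\{m>b\}}\dv R=\frac2\delta\int_{\{m>b\}}P'\,m|R|^2\ge-C\cE . \]
In the first term $mgG=P1_{\{m<b\}}$. Integration by parts turns its contribution into
\[ \frac2\delta\int_{\{m<b\}}P'\,m\,R\cdot\big[(\Id-\xi\otimes\xi)R-g(1-|\xi|^2)\xi\big]-\int mgG\,R\cdot\dv(\xi\otimes\xi), \]
which is $O(\cE+\delta)$ by \eqref{eq:el1}. Altogether
\[ -\int\Sigma:\nabla(\delta R)\ge\tfrac14\cH-C(\cE+\delta). \]

On the right of \eqref{eq:test}, $|\delta\int mv_*\cdot R|\le\cE+C\delta^3(1+\cD)$. The continuity equation gives
\[ D_tR_j=-\frac\delta{2m}\partial_i(m\,\partial_jv_i)-G\,\xi_j\dv v+g\,D_t\xi_j . \]
As $v$ is a gradient, $\nabla v$ is symmetric. Using $\nabla w=\nabla v-\nabla B$ and Young's inequality, we obtain
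\[ -\tau\delta\int mw\cdot D_tR\le-\frac{\tau\delta^2}2\int m\nabla w:\nabla v+C\tau\delta\int m|w|\big(|\nabla v|+1+|w|\big)\le-\frac14\cK+C(\delta+\tau\cD). \]
Inserting these bounds into \eqref{eq:test} proves the lemma.
\end{proof}

\begin{proposition}\label{prop:J}
Let $\theta(t)$ be smooth, with $\eps\le\theta\le\frac13$ and $|\theta'|\le\theta/\eps$, and put $\ell=\log(1/\theta)$. There is a Lipschitz function $M_2(t)$ with $|M_2|\le C\tau\delta\ell\,\cD^{1/2}$ and
\[ |J+M_2'|\le C_1\ell\big(\cE+\cH+\cK+\theta+(\tau+\eps)\cD\big). \]
The constants do not depend on $\theta$.
\end{proposition}

\begin{proof}
\emph{The test field.} Define
\[ Z(m)=\frac{1_{\{m<b\}}}m\int_0^m\frac{a\,da}{2(ag(a)+\theta)},\qquad S(m)=-\int_m^\infty\frac{Z(a)}a\,da,\qquad k(m)=\frac\theta{mg+\theta}. \]
By Lemma~\ref{lm:pot}, $Z\le C\min(1,m/\theta)$ on $[0,b/2]$ and $Z\le C\ell$ on $[b/2,b]$. Also $\theta|\partial_\theta Z|\le Z$. The functions $S$ and $mgZ$ are Lipschitz and vanish for $m\ge b$, and
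\begin{equation}\label{eq:Z}
|Z|+|S|+\theta|\partial_\theta S|\le C\ell,\qquad(mgZ)'=\tfrac12(1-k)+GZ .
\end{equation}
Take $X=\delta S(m)\lambda\xi$ and $M_2=\tau\int mw\cdot X$. Then
\[ |X|\le C\delta\ell,\qquad|D_tX|\le C\delta\ell\big(|\nabla v|+|w|+\eps^{-1}\big). \]
This gives the bound on $M_2$. By \eqref{eq:test} and $\delta\le\eps^2$, it also gives
\begin{equation}\label{eq:J1}
\Big|\int\Sigma:\nabla X+M_2'\Big|\le C\ell\big(\cK+\eps+(\tau+\eps)\cD\big).
\end{equation}

\emph{The stress term.} Write $\approx$ for equality up to $C\ell(\cE+\cH+\eps)$. We have
\[ \nabla X=2Z\lambda\,\xi\otimes(R-g\xi)+\delta S\,\nabla(\lambda\xi), \]
which vanishes where $m\ge b$. By \eqref{eq:stress} and \eqref{eq:el1}, $\int_{\{m<b\}}|\delta\Sigma|\le C\delta^{1/2}(1+\cE+\cH)$. So the second part of $\nabla X$ contributes $\approx0$.

Now contract the first part with \eqref{eq:stress}. The term with $\Id-\xi\otimes\xi$ acquires a factor $1-|\xi|^2$. By \eqref{eq:el1}, this term and those with $P_*$ and $\nabla\xi$ contribute $\approx0$. The terms that are quadratic in $(R,\nabla R)$ are bounded by $C\ell\int m(|R||\nabla R|+|R|^2/\delta)$, so they too are $\approx0$. What remains is
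\[ \int\Sigma:\nabla X\approx\int\lambda\,mgZ\,\xi_i\xi_j\partial_jR_i-\frac2\delta\int\lambda\,GZ\,mg\,|\xi|^2\,\xi\cdot R . \]
After integration by parts, the first integral equals
\[ -\int mgZ\,R_i\,\partial_j(\lambda\xi_i\xi_j)-\frac2\delta\int\lambda\,(mgZ)'\,m\,(\xi\cdot R)\big(\xi\cdot R-g|\xi|^2\big)\approx\frac2\delta\int\lambda\,(mgZ)'\,mg\,|\xi|^2\,\xi\cdot R . \]
By \eqref{eq:Z} the terms with $GZ$ cancel. By \eqref{eq:el1} we may replace $|\xi|^2$ with $1$. Thus
\begin{equation}\label{eq:J2}
\int\Sigma:\nabla X\approx J-\frac1\delta\int\lambda\,k\,mg\,\xi\cdot R .
\end{equation}

\emph{The truncation error.} The last term in \eqref{eq:J2} is at most $C(\cE+J_k)$ in absolute value, where $J_k=\delta^{-1}\int k^2mg^2$. Multiply \eqref{eq:equi} by $k^2\le1$ and integrate. With $\Psi_k(m)=\frac12\int_0^mk^2g$, this gives
\[ J_k\le\int\Psi_k\dv\xi+\tfrac12J_k+C\cE . \]
On $[0,b/2]$ we have $k^2g\le C\theta^2/(m+\theta)^2$, and on $[b/2,b]$ we have $k^2g\le\theta/(4m)$. So $\Psi_k\le C\theta$, and $J_k\le C(\cE+\theta)$. Together with \eqref{eq:J1} and \eqref{eq:J2}, this proves the proposition.
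\end{proof}

\begin{proof}[End of proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:bulk} and \eqref{eq:Y1}, there is a constant $\Lambda_1$ such that, for small $\eps$,
\[ \cB\le C(\cE+\cN^2+\eps),\qquad Y+\tfrac\tau2\cD+\Lambda_1\cN^2\ge\tfrac12\cE+\cN^2-C\eps . \]
For $\theta$ as in Proposition~\ref{prop:J}, put
\[ \cY=Y+\Lambda_1\cN^2+M_2-4C_1\ell M_1+C_0\eps . \]
We have $|M_1|\le C\tau\delta(\cE+\cD)$, $\delta\ell\le\eps$ and $\delta|\ell'|\le\eps$. Hence
\[ |M_2|+\ell|M_1|+|\ell'M_1|\le C\tau\eps(1+\cE+\cD). \]
For a suitable constant $C_0$ it follows that
\begin{equation}\label{eq:coer}
\cE+\cN^2\le4(\cY+\tau\cD),\qquad\cY(0)\le C\eps .
\end{equation}
For the second bound we used $Y(0)\le C\eps_0-\frac\tau2\cD(0)$ and $\cE(0)\le C$. The unknown initial velocity enters with a favourable sign.

\emph{Forward estimate.} Combine \eqref{eq:Y2}, Proposition~\ref{prop:J}, Lemma~\ref{lm:second} and the bound $\Lambda_1(\cN^2)'\le\frac18\cD+C\cN^2$. We get
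\[ \cY'\le-\tfrac38\cD+C_2\ell\big(\cE+\cN^2+\theta+(\tau+\eps)\cD\big), \]
with $C_2$ independent of $\theta$ and $c_1$. By \eqref{eq:eps}, $\tau\ell\le c_1$. Fix $c_1$, and then take $\eta_0$ small, so that $5C_2(c_1+\eps\log(1/\eps))\le\frac18$. By \eqref{eq:coer},
\[ \cY'+\tfrac14\cD\le4C_2\ell\,(\cY+\theta). \]
Now choose
\[ \theta(t)=\eps^{\frac12\exp(-8C_2t)},\qquad\text{so that}\qquad\theta'=8C_2\ell\theta . \]
For small $\eps$ this choice is admissible on $[0,T']$. The function $y=\cY+\frac14\int_0^t\cD-\theta$ satisfies $y'\le4C_2\ell y$, and $y(0)\le C\eps-\eps^{1/2}\le0$. Therefore, with $\theta_*=\theta(T')$,
\begin{equation}\label{eq:fwd}
\cY(t)+\frac14\int_0^t\cD\le\theta_*\qquad\text{on }[0,T'].
\end{equation}

\emph{Backward estimate.} This does not yet bound $\int\cD$, because $\cY$ may be negative. Let $x(t)=\int_0^t\cD-4\theta_*$. By \eqref{eq:coer} and \eqref{eq:fwd}, $x\le4\tau x'$. So $e^{-t/4\tau}x(t)$ is non-decreasing. Lemma~\ref{lm:apriori} gives $x(T')\le C$. Hence
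\[ \int_0^T\cD\le4\theta_*+Ce^{-(T'-T)/4\tau}. \]
Both $\theta_*$ and the exponential are bounded by positive powers of $\eta$. Up to constants, the same then holds for $\cN(T)$, for $\int_0^T\cE$ by \eqref{eq:coer} and \eqref{eq:fwd}, and for $\int_0^T\cB$.

Finally, $\int|\psi-\chi|\le Ca+\cB/a$ for every $a>0$, so $\int|\psi-\chi|\le C\cB^{1/2}$. Now \eqref{eq:main} follows from \eqref{eq:weak}, \eqref{eq:el2} and \eqref{eq:EP}.
\end{proof}

The theorem also gives information at arbitrarily large times. Let $K=0$ and $\cF(\Omega)=\gamma\Per\Omega+\int_\Omega V_0$. Let $\mathcal M$ be the set of indicators of the minimisers of $\cF$ at unit volume.

\begin{corollary}\label{cor:long}
Let $K=0$. Suppose that a Hele-Shaw flow is a reference flow on every bounded time interval, and that $\cF(\Omega(t))\to\min\cF$ as $t\to\infty$. Take any sequence of equilibria $m^i$ with \ref{a:par} and $\nu+\tau+\eps_0\to0$. Then
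\[ \lim_{T\to\infty}\ \limsup_{i\to\infty}\ \sup_{t\ge T}\ \inf_{\chi_*\in\mathcal M}\|m^i(t)-\chi_*\|_*=0 . \]
\end{corollary}

\begin{proof}
We use the compactness argument of \cite{Mo}. By Lemma~\ref{lm:pot}(ii) and $E\ge\int|\nabla\Psi|$, probability densities of bounded energy have, as $\nu,\delta\to0$, a subsequence that converges in $L^1$ to some $1_{\Omega_*}$, with $\liminf(E+\int mV_0)\ge\cF(\Omega_*)$. In particular $\liminf e_*\ge\min\cF$.

Given $a>0$, take $T\ge1$ with $\cF(\Omega(t))\le\min\cF+a$ for $t\ge T-1$. For large $i$, Theorem~\ref{thm:main} gives $t_1\in[T-1,T]$ with $\cA(t_1)\le\min\cF+2a\le e_*+3a$. By Lemma~\ref{lm:apriori}, $\cA$ is non-increasing and $\int_{t_1}^\infty I\le6a$. For $t\ge T$ pick $t_2\in[t,t+1]$ with $I(t_2)\le6a$. Then $\|m(t)-m(t_2)\|_*\le\sqrt{6a}$, and $E_*+\int mV_0\le\min\cF+5a$ at time $t_2$. By the compactness statement, $m(t_2)$ is as close to $\mathcal M$ as we wish if $a$ is small and $i$ is large.
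\end{proof}

\section{Quadratic Potential}\label{sec:quad}

Let $K=0$, and let $V_0=\frac a2|x|^2$ with $a>0$ on a ball $O\subset\T$ centred at the origin. Let $\Omega(0)$ be a ball of unit volume, with radius $r_*$ and centre $x_0\ne0$, compactly contained in $O$.

\subsection{The MFG}

\begin{proposition}\label{prop:ball}
For $\tau\ge0$, the balls of radius $r_*$ centred at
\[ c(t)=e^{-a_\tau t}x_0,\qquad a_\tau=\frac{2a}{1+\sqrt{1+4a\tau}}, \]
solve \eqref{eq:hs}. For this flow Theorem~\ref{thm:main} holds with $r=0$ and with constants independent of $\tau\le1$.
\end{proposition}

\begin{proof}
Take $\bar v=B=c'$ and $p=\gamma\kappa+\frac a2(r_*^2-|x-c|^2)$. Then $\nabla(p+V_0)=ac$, and \eqref{eq:hs2} becomes $c'-\tau c''+ac=0$. The derivatives of $c$ of each order are bounded uniformly in $\tau$.
\end{proof}

\subsection{Comparison}

Fix a small $\tau$ and let $\sigma\to0$ with well-prepared data, so that $\rho$ is of order $\sigma^{4/3}$. By Proposition~\ref{prop:ball}, on $[0,T]$ all equilibria come within $Ce^{-\alpha/\tau}$ of a drop that relaxes at the rate $a_\tau=a-a^2\tau+O(\tau^2)$. The Hele-Shaw rate is $a$. At this scale, anticipation is therefore visible in the motion of the drop itself. The next result excludes the Hele-Shaw limit whenever $\tau$ stays away from zero.

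\begin{proposition}\label{prop:sharp}
In this example, take equilibria with \ref{a:par}, with $E(m_0)$ bounded and with $\inf\tau>0$. Let $\chi$ be the Hele-Shaw solution and $T>0$. Then $\sup_{t\le T}\|m-\chi\|_*$ does not tend to zero.
\end{proposition}

\begin{proof}
Suppose that it does, and let $c(t)=e^{-at}x_0$. Put $j=\int mv$. Since $m\nabla\mu$ is a divergence, \eqref{eq:fluid} gives
\[ \tau j'=j+\int m\nabla V_0 . \]
Let $\zeta:\T\to\R^d$ be smooth and equal to $x$ on $O$. Then
\[ \Big|\frac d{dt}\int m\zeta-j\Big|\le I^{1/2}\Big(\int m|\nabla\zeta-\Id|^2\Big)^{1/2}. \]
The last factor tends to zero uniformly on $[0,T]$, and $\int_0^TI$ is bounded by Lemma~\ref{lm:apriori}. So $j\to c'$ in distributions, and $j+\int m\nabla V_0\to c'+ac=0$. As $1/\tau$ is bounded, $j'\to0$. Hence $c''=0$, which is false.
\end{proof}

\section{Conclusion and outlook}\label{sec:concl}

For the costs studied here, small noise and a large discount rate do not make the MFG and the BRS agree over long times. When $V=0$, the BRS has stationary crowds of every shape. Equilibria of the MFG with well-prepared data instead follow, while it is smooth and has no cavities, a flow with
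\[ \gamma\frac d{dt}\Per\Omega=-\int_\Omega|\nabla p|^2 . \]
This flow moves unless each drop has constant mean curvature. Within the range \ref{a:par}, greater impatience only postpones the motion, to times of order $\sqrt\rho/\sigma^2$. The perimeter in Corollary~\ref{cor:long} is a precise form, for these costs, of the sensitivity to geometry observed numerically in \cite{BDW}.

Several questions remain open. We do not treat the formation of drops from unprepared data, cavities, changes of topology or non-quadratic control costs. Our exponent $\alpha$ deteriorates with $T'$ and is unlikely to be optimal. For $\tau>0$ we have solved \eqref{eq:hs} only in one example, and our estimate leaves an error that is exponentially small in $1/\tau$. At fixed noise the dilute phase carries mass, and we expect a two-phase problem in the limit.

\end{document}
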